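# On the Regret of Adam and its Dependence on Three Time Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam was introduced with a regret guarantee that turned out to be false. Its regret can be linear when the second-moment parameter $\beta_2$ is constant, and it is $O(\sqrt T)$ for $\beta_{2t}=1-1/t$, where the method becomes AdaGrad with momentum. This leaves open which schedules make Adam a no-regret algorithm, and how far tuning can reduce the regret.

We determine the worst-case regret of Adam in online convex optimization up to universal constants, jointly in the horizon, the dimension and all four hyperparameters. The result covers every non-increasing step size $\alpha_t$, and a class of averaging schedules that includes bias-corrected constant parameters and polynomial schedules. In this class, Adam is no-regret if and only if $1-\beta_{2t}\ll\alpha_t\ll1-\beta_{1t}$. With small $\epsilon$ and the best step sizes, its average regret has order $\min\{1,\sqrt{(1-\beta_{2T})/(1-\beta_{1T})}\}$. With $\alpha_t\propto t^{-1/2}$, constant momentum and $\beta_{2t}=1-t^{-\nu}$, its regret is linear for $\nu\le1/2$ and $\Theta(T^{3/2-\nu})$ for $1/2\le\nu\le1$.

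## 1 Introduction

In online convex optimization, a learner tries to keep the following quantity small:

$$R_T=\sum_{t=1}^Tf_t(x_t)-\inf_{u\in\mathcal F}\sum_{t=1}^Tf_t(u).$$

Here $\mathcal F\subset\mathbb R^d$ is convex, and the point $x_t\in\mathcal F$ is chosen before the convex loss $f_t$ is revealed. Online gradient descent (Zinkevich, 2003) and AdaGrad (Duchi et al., 2011) have regret $R_T=O(\sqrt T)$. Adam (Kingma and Ba, 2015) takes projected steps of the form

$$x_{t+1}=\Pi\Big(x_t-\alpha_t\frac{m_t}{\sqrt{v_t}+\epsilon}\Big),$$

where $m_t$ and $v_t$ are moving averages of the gradients and of their squares, with parameters $\beta_{1t}$ and $\beta_{2t}$. RMSProp (Tieleman and Hinton, 2012) is the case $\beta_{1t}=0$.

The original analysis of Adam claimed $O(\sqrt T)$ regret as well. Reddi et al. (2018) disproved the claim for all constants $\beta_1<\sqrt{\beta_2}$. Heilman and Mohanty (2026) extended the failure to all constant pairs, using slopes of magnitude between 1 and 3. In the other direction, $O(\sqrt T)$ regret holds for $\beta_{2t}=1-1/t$ and for related schedules with still longer memory (Mukkamala and Hein, 2017; Reddi et al., 2018; Huang et al., 2019). Alacaoglu et al. (2020) showed that such guarantees allow constant momentum. These positive results rely on the coordinate-wise learning rates never increasing.

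Many schedules lie between the two extremes. One is $\beta_{2t}=1-t^{-0.8}$, used in Adafactor (Shazeer and Stern, 2018). For smooth stochastic objectives, Zou et al. (2019) prove convergence with $\alpha_t\propto t^{-1/2}$ and $1-\beta_{2t}\propto t^{-\nu}$ for every $\nu\in(0,1]$. Zhang et al. (2026) give guarantees for finite sums when $\beta_2$ exceeds a problem-dependent threshold. Neither result concerns regret. Ahn et al. (2024) and Xie et al. (2026) bound a different regret, that of a learner whose decisions are Adam's increments. To our knowledge, the schedules under which Adam's iterates have sublinear regret have not been characterized, and the tight dependence on $(\beta_1,\beta_2)$ is not known even for constant parameters.

We answer both questions by comparing three time scales. They are the momentum memory $p_t=1/(1-\beta_{1t})$, the second-moment memory $q_t=1/(1-\beta_{2t})$, and the number $n_t\propto1/\alpha_t$ of steps needed to cross the domain. For small $\epsilon$, and apart from a boundary term, the worst-case regret is proportional to

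$$\sum_{t=1}^T\min\Big\{1,\ \frac{p_t}{n_t}+\frac{n_t}{q_t}\Big\}.$$

Section 3 states the formula in full and proves the lower bound, using linear losses whose slopes differ in magnitude by at most a factor of two. Section 4 proves the matching upper bound for all convex losses and domains. Section 5 derives the no-regret criterion, the optimal step sizes and the exact exponents for polynomial schedules.

## 2 Notation

Squares, square roots and quotients of vectors are taken coordinate-wise, and $\odot$ is the coordinate-wise product. We write $x_{t,i}$ for coordinate $i$ of $x_t$, $\|\cdot\|$ for the Euclidean norm, and $(z)_+=\max\{z,0\}$. The letters $c,C$ denote positive universal constants that may change from line to line. The relation $A\asymp B$ means $cB\le A\le CB$.

The set $\mathcal F$ is compact and convex, with $\ell_\infty$-diameter at most $D$. The learner receives subgradients $g_t\in\partial f_t(x_t)$ with $\|g_t\|_\infty\le G$. For fixed $d,G,D$ and hyperparameters, $\mathcal R_T$ is the supremum of Adam's regret over all such sets, starting points and losses. One round contributes at most $dGD$ to the regret against any $u\in\mathcal F$.

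## 3 Adam's Unavoidable Regret

> **Algorithm 1: Adam**
>
> **Input:** $x_1\in\mathcal F$, step sizes $\alpha_t>0$, parameters $\beta_{1t},\beta_{2t}\in[0,1)$, and $\epsilon>0$
>
> Set $m_0=v_0=0$. For $t=1,2,\dots$:
>
> 1. Receive $g_t\in\partial f_t(x_t)$
> 2. $m_t=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t$
> 3. $v_t=\beta_{2t}v_{t-1}+(1-\beta_{2t})g_t^2$
> 4. $\eta_t=\alpha_t/(\sqrt{v_t}+\epsilon)$
> 5. $x_{t+1}=\arg\min_{x\in\mathcal F}\ \langle m_t,x\rangle+\frac12\sum_i(x_i-x_{t,i})^2/\eta_{t,i}$

The last line is the usual weighted projection of $x_t-\eta_t\odot m_t$. Define

$$p_t=\frac1{1-\beta_{1t}},\qquad q_t=\frac1{1-\beta_{2t}},\qquad\kappa=\frac G{G+\epsilon},\qquad n_t=\frac D{\kappa\alpha_t},$$

and put $p_0=q_0=n_0=0$. We call the hyperparameters **admissible** if

- $\alpha_t$ is non-increasing;
- $(p_t)_{t\ge0}$ and $(q_t)_{t\ge0}$ are non-decreasing and concave, with $q_1=1$ and $p_2\le p_1+1$.

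Standard Adam, with constants $\beta_1,\beta_2$ and bias correction, satisfies the second condition. Its corrected averages obey lines 2 and 3 with

$$p_t=\frac{1-\beta_1^t}{1-\beta_1},\qquad q_t=\frac{1-\beta_2^t}{1-\beta_2}.\tag{1}$$

Uncorrected constant momentum is also allowed, as are $p_t=t^\mu$ and $q_t=t^\nu$ for $\mu,\nu\in[0,1]$. No relation between $\beta_{1t}$ and $\beta_{2t}$ is required.

For $t\ge1$, admissibility implies that $p_t/t$ and $q_t/t$ are non-increasing and that $q_t\le t$. It also implies that

$$\omega_t:=1+p_t-p_{t+1}\ \text{ is non-decreasing, with }\ (1-p_t/t)_+\le\omega_t\le1.\tag{2}$$

For comparison, we recall the classical negative result. It is not used in our proofs.

**Theorem 1** (Theorem 2 of Reddi et al., 2018). *For all constants $\beta_1,\beta_2\in[0,1)$ with $\beta_1<\sqrt{\beta_2}$, there is an online convex problem on which Adam with $\alpha_t=\alpha/\sqrt t$, $\epsilon=0$ and no bias correction has $R_T/T\not\to0$.*

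Our bounds are expressed through

$$r_t=\min\Big\{1,\frac{p_t}{n_t}\Big\}+\kappa\min\Big\{1,\frac{n_t}{q_t}\Big\},\qquad B_T=\min_{0\le s\le T}\,(n_s+T-s).\tag{3}$$

**Theorem 2.** *For all admissible hyperparameters and all $T\ge1$,*

$$\mathcal R_T\ge c\,dGD\Big(B_T+\sum_{t=1}^Tr_t\Big).$$

*The bound holds on $\mathcal F=[0,D]^d$, from every starting point, for linear losses with $G/2\le|g_{t,i}|\le G$.*

In all proofs we divide points by $D$ and gradients by $G$, which divides the regret by $GD$. In these units $\|g_t\|_\infty,\|m_t\|_\infty,\|v_t\|_\infty\le1$, and the inverse learning rates are

$$H_t=n_th_t,\qquad h_t=1-\kappa+\kappa\sqrt{v_t}.$$

Note that $\max\{1-\kappa,\sqrt{v_{t,i}}\}\le h_{t,i}\le1$. For $u\in\mathcal F$, let $y_t=x_t-u$ and $\Delta_t=x_t-x_{t+1}$, so that

$$2\Delta_t\odot y_{t+1}=y_t^2-y_{t+1}^2-\Delta_t^2.\tag{4}$$

Both bounds start from the next lemma. Its first part is a time-varying form of the momentum decomposition of Alacaoglu et al. (2020).

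**Lemma 1.** *Let $\Phi_t=(p_t-1)\langle m_{t-1},y_t\rangle$. For $1\le a\le b$,*

$$\sum_{t=a}^b\langle g_t,y_t\rangle=\sum_{t=a}^b\Big[p_t\langle m_t,\Delta_t\rangle+\omega_t\langle m_t,y_{t+1}\rangle\Big]+\Phi_{b+1}-\Phi_a.\tag{5}$$

*Moreover,*

$$\langle m_t,\Delta_t\rangle\ge\langle H_t\odot\Delta_t,\Delta_t\rangle,\qquad\langle m_t,y_{t+1}\rangle\le\langle H_t\odot\Delta_t,y_{t+1}\rangle.\tag{6}$$

*Proof.* Since $g_t=p_tm_t-(p_t-1)m_{t-1}$, we have

$$\langle g_t,y_t\rangle=p_t\langle m_t,\Delta_t\rangle+p_t\langle m_t,y_{t+1}\rangle-\Phi_t.$$

Substitute $p_t=\omega_t+(p_{t+1}-1)$ in the middle term and sum to get (5). The optimality condition for line 5 is $\langle m_t-H_t\odot\Delta_t,x_{t+1}-z\rangle\le0$ for all $z\in\mathcal F$. Taking $z=x_t$ and $z=u$ gives (6). ∎

For the rest of this section let $d=1$, $\mathcal F=[0,1]$ and $f_t(x)=g_tx$ with $1/2\le|g_t|\le1$. Since $q_1=1$, we have $v_t\in[1/4,1]$ and $h_t\in[1/2,1]$ for all $t\ge1$. The point $x_{t+1}$ is $x_t-m_t/H_t$ clipped to $[0,1]$. Define

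$$L_t=\max\{n_t,\sqrt{p_tn_t}\},\qquad\tau_T=\#\{t\in\{1,\dots,T\}:p_tn_t<8\}.$$

The sequence $L_t$ is non-decreasing, and the rounds counted by $\tau_T$ form an initial segment.

Our main construction repeatedly moves the iterate away from the comparator $0$ and back. It raises $v_t$ only while the iterate is far from $0$, and lowers $v_t$ only while the iterate equals $0$. A single out-and-back trip was used by Orabona and Pál (2018) against mirror descent with decreasing learning rates. The trip can be repeated here because $v_t$ forgets, which is the weakness identified by Reddi et al. (2018).

**Proposition 1.** *For every $x_1$ there is one infinite sequence $(g_t)$, with $1/2\le|g_t|\le1$, such that for all $T$,*

$$\sum_{t=1}^Tg_tx_t\ge c\sum_{t=1}^Tr_t-C(1+\tau_T+L_T).$$

*Proof.* Begin with a prelude: play $g_1=1$, and continue with $g_t=1$ as long as $x_t>0$. Then play cycles. A cycle that starts in round $a$ sets $k=\lfloor n_a/32\rfloor+1$ and has four phases:

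1. Play $g_t=-\sqrt{v_{t-1}}$ as long as $x_t<1/8$.
2. Play $g_t=1$ for $k$ rounds.
3. Play $g_t=\sqrt{v_{t-1}}$ as long as $x_t>0$.
4. Play $g_t=1/2$ for $k$ rounds.

Adam is deterministic, so these rules define a fixed sequence, even if some phase never ends. The value $v_t$ is constant in phases 1 and 3, non-decreasing in phase 2, and non-increasing in phase 4.

A step in the cycle has length at most $2/n_a$, so

$$x_t\ge1/16\quad\text{in every round of phase 2.}\tag{7}$$

The step that brings the iterate back to $0$ has $m_t>0$. Hence $m_t>0$ and $x_t=0$ throughout phase 4. Every cycle therefore starts with $x_a=0$ and $m_{a-1}>0$.

We track the momentum through $M_t=p_tm_t$. It satisfies $M_1=g_1$ and, for $t\ge2$,

$$M_t=\gamma_tM_{t-1}+g_t,\qquad\gamma_t=\frac{p_t-1}{p_{t-1}}\in[0,1].\tag{8}$$

**Claim 1.** *Among rounds $1,\dots,t$, the prelude and each cycle occupy at most $\Lambda_t:=72(L_t+1)$ rounds.*

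*Proof.* Let $K=2\lceil4L_t\rceil$, and consider only rounds up to $t$. Suppose that $K$ consecutive gradients are at least $1/2$, and that the momentum is nonnegative in the first of these rounds. After $i$ further rounds the momentum is at least

$$\tfrac12\big(1-(1-1/p_t)^i\big)\ge\tfrac14\min\{1,i/p_t\}.$$

All $K$ steps point downward. Before clipping, the last $K/2$ of them have total length at least

$$\frac K{8n_t}\min\Big\{1,\frac K{2p_t}\Big\}\ge1.$$

The iterate thus reaches $0$. The same argument applies with all signs reversed.

It follows that the prelude has at most $K$ rounds. Likewise, phase 1 has at most $K$ rounds with $M\le0$, and phases 2 and 3 together have at most $K$ rounds with $M\ge0$. Phase 4 has $k\le K$ rounds. By (8), $M\ge-K$ at the end of phase 1, and $M\le2K$ at the end of phase 4 or of the prelude.

While $M$ and the gradient have opposite signs, $|M|$ drops by at least $1/2$ per round. So phase 1 has at most $4K$ rounds with $M>0$, and phases 2 and 3 have at most $2K$ rounds with $M<0$. The total is at most $9K\le\Lambda_t$. ∎

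**Claim 2.** *If $p_an_a\ge8$, no step of the cycle starting at $a$ is clipped at $1$.*

*Proof.* No such step occurs if phase 1 never ends. Otherwise let $s$ be its last round, and put

$$w=\sqrt{v_{a-1}},\qquad Z=-M_s>0,\qquad W=p_sH_s\ge4.$$

The gradients equal $-w$ in phase 1 and are at least $w$ in phases 2 and 3. By (8),

$$(-M_{s-i})_+\ge(Z-iw)_+\quad\text{and}\quad(-M_{s+i})_+\le(Z-iw)_+.$$

The first inequality holds for $s-i\ge a-1$, and the second holds until the end of phase 3. Since $M_{a-1}>0$, the first also shows that $(Z-iw)_+=0$ whenever $s-i<a$.

The upward step in round $t$, before clipping, is $(-M_t)_+/(p_tH_t)$. The denominator is non-decreasing during phases 1–3. In phase 1 the iterate first stays at $0$ and then only rises. Consequently

$$Y:=\frac1W\sum_{i\ge1}(Z-iw)_+\le x_s<\frac18.$$

The step in round $s$ has length $Z/W\le Y+1/4$, and the later upward steps sum to at most $Y$. The total upward movement is at most $x_s+2Y+1/4<1$. ∎

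*The regret of one cycle.* Consider a completed cycle with rounds $a,\dots,e$, length $\ell=e-a+1$ and $p_an_a\ge8$. Let $\Gamma=\sum_{t=a}^eg_tx_t$, and let $b$ be its last round with $x_b>0$.

Apply Lemma 1 with $u=0$, noting that $\Phi_a=\Phi_{b+1}=0$. By Claim 2, each step is either unclipped or ends at $0$. In both cases $m_tx_{t+1}=H_t\Delta_tx_{t+1}$. Therefore

$$\begin{aligned}
\Gamma&\ge\sum_{t=a}^bH_t\Big[p_t\Delta_t^2+\frac{\omega_t}2\big(x_t^2-x_{t+1}^2-\Delta_t^2\big)\Big]\\
&\ge\frac12\sum_{t=a}^bp_tH_t\Delta_t^2+\frac12\sum_{t=a+1}^b(\omega_tH_t-\omega_{t-1}H_{t-1})x_t^2.
\end{aligned}\tag{9}$$

The first line follows from (4), (5) and the first part of (6). The second follows from $\omega_t\le1\le p_t$ and summation by parts. Every term in the last line is nonnegative, because $\omega_t$, $n_t$ and $h_t$ are non-decreasing during phases 1–3.

Let $U$ be the increase of $v$ in phase 2, and let $V$ be its decrease in phase 4. We have $\sum_t|\Delta_t|\ge1/4$, so the Cauchy–Schwarz inequality bounds the first sum in (9) from below. For the second sum, use (7) and the fact that $h$ grows by at least $\kappa U/2$ in phase 2. Together these give

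$$\Gamma\ge\frac{p_an_a}{64\,\ell}+\frac{\kappa\,\omega_an_aU}{1024}.\tag{10}$$

Put $\varphi=1-(1-1/q_e)^k$. Then $U\ge(1-v_{a-1})\varphi$ and $V\ge(v_{a-1}-1/4)\varphi$, so

$$U+V\ge\frac34\varphi\ge\frac3{256}\min\Big\{1,\frac{n_a}{q_e}\Big\}.\tag{11}$$

*Summing over cycles.* Fix $T$. Let $\mathcal C$ be the set of cycles that start after round $\tau_T+\Lambda_T$ and end by round $T$. These cycles are consecutive, and by Claim 1 they cover all but at most $\tau_T+3\Lambda_T$ of the first $T$ rounds.

A cycle in $\mathcal C$ has $p_an_a\ge8$, and hence $L_a\ge1$ and $\ell\le144L_e$. It also has $e\le2a$, so $p_e\le2p_a$ and $q_e\le2q_a$. Call the cycle *steady* if $n_e\le2n_a$. In that case $\ell\le288L_a$. With the fixed constant $C_1=10^5$, we show that every cycle in $\mathcal C$ satisfies

$$\sum_{t=a}^er_t\le C\Gamma+C_1\kappa n_a(V-U)+CL_e\mathbf 1\{\text{not steady}\}.\tag{12}$$

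There are three cases. We use $r_t\le2$, $|V-U|\le1$ and $n_a\le L_a$.

- If the cycle is not steady, (12) follows from $\ell\le144L_e$ and $\Gamma\ge0$.
- If it is steady and $p_a\ge n_a$, then $p_an_a=L_a^2$. So (10) gives $\Gamma\ge cL_a$, and (12) follows.
- If it is steady and $p_a<n_a$, then $L_a=n_a$. Since $a>\Lambda_T\ge2n_a$, (2) gives $\omega_a\ge1/2$. Thus $\Gamma\ge c(p_a+\kappa n_aU)$ by (10). By (11),
$$\sum_{t=a}^er_t\le288n_a\Big[\frac{2p_a}{n_a}+4\kappa\min\Big\{1,\frac{n_a}{q_e}\Big\}\Big]\le576p_a+C_1\kappa n_a(U+V).$$
Writing $U+V=2U+(V-U)$ gives (12).

Now sum (12) over $\mathcal C$. Since $V-U=v_{a-1}-v_e$, $v_t\in[0,1]$ and $n_t$ is non-decreasing, summation by parts gives $\sum_{\mathcal C}n_a(V-U)\le n_T$. A cycle that is not steady has $L_e\ge\sqrt2L_a$, so the values $L_e$ of such cycles sum to at most $4L_T$. Finally, each round outside $\mathcal C$ has $r_t\le2$ and $g_tx_t\ge-1$. This proves the proposition. ∎

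It remains to show that the terms subtracted in Proposition 1 are themselves lower bounds on the regret. Fix $x_1$, and let $\rho_T$ be the supremum of the regret over sequences with $1/2\le|g_t|\le1$.

**Lemma 2.** *The sequence $\rho_T$ is non-decreasing, and for every $s\in\{1,\dots,T\}$,*

$$\rho_T\ge\frac12,\qquad\rho_T\ge\frac{\tau_T}{100},\qquad\rho_T\ge\frac1{16}\min\{T-s+1,L_s\}.$$

*Proof.* If $g_t$ is a uniformly random sign, independent of $x_t$ and $u$, then $\mathbb E[g_t(x_t-u)]=0$. Appending such rounds proves monotonicity. Also $\rho_1\ge\max\{x_1,1-x_1\}\ge1/2$. The remaining constructions use $|g_t|=1$, so $h_t=1$.

For the second bound, play $g_t=1$ if $x_t\ge1/2$, and $g_t=-1$ otherwise. The regret against $1/2$ is $\sum_t|x_t-1/2|$. For $2\le t<\tau_T$ we have $1\le p_t(|m_t|+|m_{t-1}|)$ and $p_tn_t<8$. Hence one of the steps in rounds $t-1$ and $t$ has length at least $1/16$ before clipping. One of $x_{t-1},x_t,x_{t+1}$ is then at distance at least $1/32$ from $1/2$. This gives $\rho_T\ge\lfloor\tau_T/3\rfloor/32$, and so $\tau_T\le96\rho_T+2\le100\rho_T$.

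For the third bound, let $k=\min\{T-s+1,\lfloor L_s/4\rfloor+1\}$. Play a single random sign $\xi$ in rounds $s,\dots,s+k-1$, and independent random signs elsewhere. Compare with $u=(1-\xi)/2$. Let $x_t^\pm$ be the iterates for $\xi=\pm1$, with the other signs held fixed. Clipping is non-expansive, so in these $k$ rounds

$$|x_t^+-x_t^-|\le\frac{2(k-1)}{n_s}\min\Big\{1,\frac{k-1}{p_s}\Big\}\le\frac12.$$

Each of these rounds has expected regret $\frac12\mathbb E[x_t^++1-x_t^-]\ge1/4$. The other rounds have expected regret zero. Thus $\rho_T\ge k/4$. ∎

*Proof of Theorem 2.* Let $s$ be the largest index in $\{0,\dots,T\}$ with $L_s\le T-s$, where $L_0=0$. Then $s<T$ and $L_{s+1}>T-s-1$. Lemma 2 at index $s+1$ yields

$$n_s\le L_s\le T-s\le16\rho_T+1\le18\rho_T.$$

In particular $B_T\le36\rho_T$. Proposition 1 at horizon $s$, together with Lemma 2, gives

$$\sum_{t=1}^Tr_t\le2(T-s)+C(\rho_T+1+\tau_T+L_s)\le C\rho_T.$$

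On a cube with linear losses, Adam runs separately in each coordinate and the regrets add. Undoing the normalization gives the theorem. ∎

## 4 A Matching Guarantee

The construction above profits each time the inverse learning rate falls and rises again. An upper bound must therefore account for its increments. Savarese (2019) bounded these increments in place of assuming monotonicity in a regret analysis of AdaBound, and Chen et al. (2019) used a related oscillation term for non-convex problems. For Adam, we pay for the increases using the decreases, which are small because $v_t\ge\beta_{2t}v_{t-1}$.

**Theorem 3.** *For all admissible hyperparameters and all $T\ge1$,*

$$\mathcal R_T\le C\,dGD\Big(B_T+\sum_{t=1}^Tr_t\Big).$$

*Together with Theorem 2, this gives $\mathcal R_T\asymp dGD\,(B_T+\sum_{t\le T}r_t)$.*

*Proof.* Fix $u\in\mathcal F$ and work in the normalized units. It suffices to prove, for every $T$, that

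$$\sum_{t=1}^T\langle g_t,y_t\rangle\le16dn_T+900d\sum_{t=1}^Tr_t.\tag{13}$$

Indeed, convexity gives $f_t(x_t)-f_t(u)\le\langle g_t,y_t\rangle\le d$. We can apply (13) to the first $s$ rounds, bound the rest by $d(T-s)$, and minimize over $s$.

For $N\in\{2^j:j\in\mathbb Z\}$, define

$$\begin{aligned}
I_N&=\{t\le T:\ N\le n_t<2N,\ p_t\le N,\ q_t\ge N\},\\
J_N&=\{t\le T:\ N\le n_t<2N,\ p_t\le N,\ q_t<N\}.
\end{aligned}$$

By monotonicity these sets are intervals of rounds, and they are empty unless $1\le N\le n_T$. A round in none of them has $p_t>n_t/2$, so it contributes at most $d\le2dr_t$.

Let $\sigma_t=\langle m_t,\Delta_t\rangle$. If $\{a,\dots,b\}$ is one of these intervals, then (5) gives

$$\sum_{t=a}^b\langle g_t,y_t\rangle\le\sum_{t=a}^bp_t\sigma_t+\sum_{t=a}^b\langle m_t,y_{t+1}\rangle+3dN.\tag{14}$$

Here we used $|\Phi_a|,|\Phi_{b+1}|\le dN$ and $\sum_{t=a}^b(1-\omega_t)=p_{b+1}-p_a\le N$. These hold because $p_{b+1}-1\le p_b\le N$.

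*The intervals $J_N$.* Here $r_t=p_t/n_t+\kappa$. If $\kappa\ge1/2$, each round again contributes at most $2dr_t$. If $\kappa<1/2$, then $h_{t,i}\ge1/2$, and (6) gives $\frac{n_t}2\|\Delta_t\|^2\le\sigma_t\le\sqrt d\|\Delta_t\|$. Hence $\sigma_t\le\|\Delta_t\|_1\le2d/n_t$. Using (6), $|h_{t,i}-1|\le\kappa$ and (4), we get

$$\langle m_t,y_{t+1}\rangle\le n_t\langle\Delta_t,y_{t+1}\rangle+\kappa n_t\|\Delta_t\|_1\le\frac{n_t}2\big(\|y_t\|^2-\|y_{t+1}\|^2\big)+2d\kappa.$$

Since $n_t$ is non-decreasing and $\|y_t\|^2\le d$, the first terms on the right sum to at most $dn_b/2\le dN$. For either range of $\kappa$, we obtain

$$\sum_{t\in J_N}\langle g_t,y_t\rangle\le4dN+2d\sum_{t\in J_N}r_t.\tag{15}$$

*The intervals $I_N$.* From $\sqrt{v_{t,i}}\ge(1-1/q_t)\sqrt{v_{t-1,i}}$ we get $H_{t-1,i}-H_{t,i}\le\kappa n_t/q_t$. Therefore

$$\begin{aligned}
\sum_{t=a}^b\langle m_t,y_{t+1}\rangle
&\le\frac12\sum_{i=1}^d\sum_{t=a}^bH_{t,i}\big(y_{t,i}^2-y_{t+1,i}^2\big)\\
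&\le\frac12\sum_{i=1}^d\Big[H_{a,i}+\sum_{t=a+1}^b(H_{t,i}-H_{t-1,i})_+\Big]\\
&=\frac12\sum_{i=1}^d\Big[H_{b,i}+\sum_{t=a+1}^b(H_{t-1,i}-H_{t,i})_+\Big]\\
&\le dN+d\sum_{t=a}^br_t.
\end{aligned}\tag{16}$$

The first line follows from (4) and (6). The second uses summation by parts and $y_{t,i}^2\le1$. The last uses $H_{b,i}<2N$ and the fact that $n_t/q_t<2$ on $I_N$.

The term $\sum p_t\sigma_t$ needs more care, since $h_{t,i}$ can be arbitrarily small.

**Lemma 3.** *Let $S\in\{1,2,4,\dots\}$. Then*

$$\sum_{t\in I_N\cap[S,2S)}p_t\sigma_t\le\frac{56\,dS\,p_S}N.$$

*Proof.* Let $E_t=\sum_ig_{t,i}^2/h_{t,i}$. In each coordinate, $g_t^2=v_t+(q_t-1)(v_t-v_{t-1})$ and $v_t-v_{t-1}\le2\sqrt{v_t}(\sqrt{v_t}-\sqrt{v_{t-1}})$. Since $h_t\ge\sqrt{v_t}$, it follows that

$$\frac{g_t^2}{h_t}\le\sqrt{v_t}+2(q_t-1)\big(\sqrt{v_t}-\sqrt{v_{t-1}}\big).$$

If $v_t=0$, both sides vanish. Summing by parts, with $q_t$ non-decreasing and $q_t\le t$, gives

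$$\sum_{t=1}^kE_t\le3dk\qquad\text{for all }k.\tag{17}$$

Suppose that $I_N\cap[S,2S)=\{a,\dots,b\}$ is nonempty, and put $P=p_S$. On this interval $P\le p_t\le2P$. Separate the momentum inherited from earlier rounds by writing

$$m_t=\pi_tm_{a-1}+m'_t,\qquad\pi_t=\prod_{j=a}^t\beta_{1j}.$$

Thus $m'_{a-1}=0$ and $m'_t=\beta_{1t}m'_{t-1}+g_t/p_t$. Let $A_t=\sum_i(m'_{t,i})^2/h_{t,i}$. Young's inequality and (6) give $\langle m'_t,\Delta_t\rangle\le A_t/(2n_t)+\sigma_t/2$, and so

$$\sigma_t\le2\pi_t\langle m_{a-1},\Delta_t\rangle+A_t/N.\tag{18}$$

The weights $p_t\pi_t$ are non-increasing, because $p_{t+1}\pi_{t+1}=(p_{t+1}-1)\pi_t$. The partial sums of $\langle m_{a-1},\Delta_t\rangle$ equal $\langle m_{a-1},x_a-x_{t+1}\rangle\le d$. Summation by parts yields

$$\sum_{t=a}^bp_t\pi_t\langle m_{a-1},\Delta_t\rangle\le dp_a\le2dP.\tag{19}$$

On $I_N$ we have $p_t\le q_t$, so $h_t\ge\sqrt{\beta_{2t}}\,h_{t-1}\ge\sqrt{\beta_{1t}}\,h_{t-1}$. Convexity of the square then gives

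$$A_t\le\sqrt{\beta_{1t}}\,A_{t-1}+\frac{E_t}{p_t}\le\Big(1-\frac1{4P}\Big)A_{t-1}+\frac{E_t}P.$$

As $A_{a-1}=0$, summing and applying (17) gives $\sum_{t=a}^bA_t\le4\sum_{t=a}^bE_t\le24dS$. Combining this with (18) and (19),

$$\sum_{t=a}^bp_t\sigma_t\le4dP+\frac{48dSP}N.$$

Finally $N\le q_a\le a<2S$, so $4dP\le8dSP/N$. ∎

For a fixed $S$, the set in Lemma 3 is empty unless $N\ge p_S$ and $N>n_S/2$. Summing the geometric series over these $N$, we get

$$\sum_N\sum_{t\in I_N\cap[S,2S)}p_t\sigma_t\le224\,dS\min\Big\{1,\frac{p_S}{n_S}\Big\}\le896\,d\sum_{S/2<t\le S}r_t.$$

The last step holds because there are at least $S/2$ rounds in $(S/2,S]$, and each has $p_t/n_t\ge p_S/(2n_S)$. These ranges are disjoint for different $S\le T$. Hence

$$\sum_N\sum_{t\in I_N}p_t\sigma_t\le896\,d\sum_{t=1}^Tr_t.$$

Combining this with (14)–(16), and using $\sum_{1\le N\le n_T}8dN\le16dn_T$, proves (13). ∎

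## 5 Schedules for Adam and RMSProp

We now evaluate the formula in several cases. All hyperparameters are admissible, and asymptotic notation refers to $T\to\infty$ with $d,G,D,\epsilon$ and the schedules fixed.

**Corollary 1.** *Adam has $\mathcal R_T=o(T)$ if and only if*

$$\frac{\alpha_t}{1-\beta_{1t}}\to0\qquad\text{and}\qquad\frac{1-\beta_{2t}}{\alpha_t}\to0.$$

*Proof.* The conditions say that $p_t/n_t\to0$ and $n_t/q_t\to0$. They imply $r_t\to0$ and $B_T\le n_T\le Tn_T/q_T=o(T)$, so Theorem 3 gives sufficiency.

For necessity, let $\delta\in(0,1]$. If $p_s/n_s\ge\delta$, then $r_t\ge\delta/2$ for $s/2\le t\le s$. If $n_s/q_s\ge\delta$, then $r_t\ge\kappa\delta/2$ for $s\le t\le2s$. If either occurs for infinitely many $s$, Theorem 2 gives $\limsup_T\mathcal R_T/T>0$. ∎

In particular, $\beta_{2t}\to1$ is not enough. The second-moment estimate must remember for much longer than the iterate takes to cross the domain.

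**Corollary 2.** *Let $\epsilon\le G$ and fix the schedules $\beta_{1t},\beta_{2t}$. For every $T$,*

$$\inf_{(\alpha_t)\ \text{non-increasing}}\mathcal R_T\ \asymp\ dGD\,T\min\Bigg\{1,\sqrt{\frac{1-\beta_{2T}}{1-\beta_{1T}}}\Bigg\}.$$

*The choice $\alpha_t=D\sqrt{(1-\beta_{1t})(1-\beta_{2t})}$ attains this order for all $T$ simultaneously.*

*Proof.* Let $z_t=\min\{1,\sqrt{p_t/q_t}\}$. Admissibility gives $z_t\le z_T\sqrt{T/t}$ for $t\le T$, and $z_t\ge z_T/\sqrt2$ for $T/2\le t\le T$. Hence $\sum_{t\le T}z_t\asymp Tz_T$.

Since $\kappa\ge1/2$ and $p_t/n_t+n_t/q_t\ge2\sqrt{p_t/q_t}$, every choice of step sizes has $r_t\ge z_t/2$. The stated choice has $n_t=\sqrt{p_tq_t}/\kappa$. It therefore gives $r_t\le2z_t$ and, using $q_T\le T$, $B_T\le\min\{T,n_T\}\le2Tz_T$. Theorems 2 and 3 complete the proof. ∎

Because $p_T\ge1$ and $q_T\le T$, Corollary 2 shows that Adam can be tuned to $O(\sqrt T)$ regret exactly when $\sup_t\beta_{1t}<1$ and $1-\beta_{2t}=O(1/t)$. The AdaGrad-like memory assumed in earlier guarantees is thus necessary within the admissible class.

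For standard Adam, substitute (1). Once $T$ exceeds both $1/(1-\beta_1)$ and $1/(1-\beta_2)$, the best worst-case average regret has order

$$dGD\min\Bigg\{1,\sqrt{\frac{1-\beta_2}{1-\beta_1}}\Bigg\}.$$

For RMSProp this is $dGD\sqrt{1-\beta_2}$. For $\beta_1\ge\beta_2$ it is a constant fraction of the trivial bound, however close both parameters are to one.

**Corollary 3.** *Let $\alpha_t=\alpha t^{-\lambda}$, $\beta_{1t}=1-t^{-\mu}$ and $\beta_{2t}=1-t^{-\nu}$, with $\lambda\ge0$ and $\mu,\nu\in[0,1]$. Then*

$$\mathcal R_T=\begin{cases}\Theta\big(T^{1-\min\{\lambda-\mu,\ \nu-\lambda\}}\big)&\text{if }\mu<\lambda<\nu,\\ \Theta(T)&\text{otherwise.}\end{cases}$$

*The rates for $\mu=0$ also hold for every constant momentum parameter, with or without bias correction.*

*Proof.* If $\lambda\le\mu$ or $\lambda\ge\nu$, then $r_t$ is bounded away from zero. Otherwise $r_t=\Theta(t^{\mu-\lambda}+t^{\lambda-\nu})$, and both exponents lie in $(-1,0)$. The term $B_T=O(T^\lambda)$ is absorbed, since $\lambda\le1+\lambda-\nu$. Constant momentum has $p_t=\Theta(1)$, as does $\mu=0$. ∎

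Consider the usual choice $\lambda=1/2$ with constant momentum. The regret is linear for every $\nu\le1/2$, although every $\nu\in(0,1]$ suffices in the stochastic setting of Zou et al. (2019). For $\nu=0.8$ the regret is $\Theta(T^{0.7})$, and changing to $\lambda=0.4$ lowers it to the optimal $\Theta(T^{0.6})$.

These failures do not require knowledge of the horizon. With constant momentum, $\lambda=1/2$ and $\nu<1$, we have $\tau_T=O(1)$ and $L_T=O(\sqrt T)$. The single sequence of Proposition 1 then attains the rate of Corollary 3 for all large $T$.

## 6 Discussion

We determined the worst-case regret of Adam up to universal constants. Apart from a boundary term, it has two sources. Momentum delays the response to a change of sign, at a cost of order $\min\{1,p_t/n_t\}$ per round. Forgetting lets the learning rate change while the iterate crosses the domain, at a cost of order $\kappa\min\{1,n_t/q_t\}$. The step size trades one cost against the other, and both vanish only when the two memories are far apart.

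The results concern adversarially ordered losses and give no lower bound for independently sampled data. They do not cover step sizes with warm-up or restarts, or second-moment averages that favor older gradients. We have not tried to optimize the constants.
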